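# On How Close Natural Priors Can Come to Equilibrium in Interactive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two Bayesian agents who play a known, finite, discounted partially observable stochastic game, each with a prior over countably many models of the other. Doshi and Gmytrasiewicz derived convergence to subjective equilibrium from an absolute continuity condition, and argued that natural priors, which exclude no model, cannot be expected to satisfy it. We ask what can be achieved without the condition. Suppose that the models include all finite automata, and let $f$ be any nondecreasing unbounded function. In every game, arbitrarily close to any natural priors, there are natural priors and suitably randomized exact best responses with the following property. Almost surely, each agent's forecasts of its own observations over any fixed horizon are $\epsilon$-accurate in all but $O(f(T))$ of the first $T$ periods. The number of exceptions cannot always be made finite: we give a game with rational data in which, under exact best responses, every prior on computable models makes infinitely many inaccurate forecasts. The weights of our priors cannot in general be computable. For games with rational data and automata as models they can be, if we allow optimization errors that tend to zero.

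## 1. Introduction

We consider the long-run behavior of two agents in a finite, discounted partially observable stochastic game (POSG), described from each agent's side as an interactive POMDP (I-POMDP) [8]. An agent knows the game, but not the other's strategy. It starts with a prior over a countable set of models of the other, revises the prior by Bayes' rule, and best responds.

The main theorem of Doshi and Gmytrasiewicz [3, Proposition 3] says that such agents converge to subjective equilibrium if their priors satisfy an absolute continuity condition (ACC). The condition refers to the true play, which itself depends on the priors, so it is unclear when it can be met. They argue that it is out of reach for *natural* priors, which give positive weight to every computable model.

We prove a convergence theorem that does not assume ACC, and show that its bound cannot be made finite. Call a period a *lapse* if some agent's forecast of its own future, over a fixed finite horizon, is wrong by more than $\epsilon$.

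1. Suppose the models include the finite automata. In every game, an arbitrarily small change to any natural priors yields natural priors for which some exact best responses have $O(f(T))$ lapses in $T$ periods. The unbounded function $f$ may grow as slowly as we like. One pair of priors can serve countably many games with the same actions and observations (Proposition 2).
2. There is a game with rational data in which all priors on computable models, and all exact best responses, produce infinitely many lapses. ACC is unattainable there, and one agent's forecasts of the infinite future are maximally wrong in every period. If the game may have real data, no countable model space avoids this (Proposition 4).
3. The weights in the first result cannot always be computable (Proposition 5). For games with rational data and automata as models, both priors and strategies can be computable if optimization is only asymptotically exact (Proposition 3).

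Our conclusion is weaker than the one available under ACC in two ways: the horizon is finite, and rare lapses remain. The second result shows that neither concession can be avoided in a theorem about all games.

In earlier work, Kalai and Lehrer obtained convergence from absolute continuity, first in repeated games [9] and then with imperfect observation [10]. Nachbar [15] and Foster and Young [5] showed that prediction and optimization conflict for large classes of strategies or payoffs. Nachbar and Zame [16] showed that best responses to computable strategies may be noncomputable. On the positive side, Noguchi [17] treats repeated games with perfect monitoring and smooth approximate optimization, and Norman [18] treats a class of repeated games that includes coordination games.

The closest general result is that of Leike, Taylor and Fallenstein [13], extended by Wyeth, Hutter, Leike and Taylor [23]. They secure ACC for exact optimizers in computable games by enlarging the model space to strategies that consult a noncomputable reflective oracle. Proposition 4 shows that ACC requires some such enlargement, and that no countable enlargement suffices for all games with real data. Proposition 2 needs no enlargement and covers all finite discounted two-agent games.

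Our tools have known sources. Lehrer and Smorodinsky [12] and Ryabko and Hutter [20] showed that a slowly growing likelihood ratio gives accurate forecasts in most periods. Ryabko [19] built predictors by mixing finite-horizon approximations. Fixed points are used in [13] to make beliefs mutually consistent. Our lower bounds use Turakainen's stochastic encoding of linear systems [21], which was combined with Diophantine equations in [1].

## 2. Overview of Interactive POMDPs

The agents are $i$ and $j$. We write $k$ for either one and $-k$ for the other.

A **game** has a finite set $S$ of physical states, an initial distribution on $S$, finite action sets $A_k$, finite observation sets $\Omega_k$, and a discount factor $\gamma\in[0,1)$. In period $t=0,1,\ldots$ the agents choose a joint action $a^t$, and agent $k$ earns $R_k(s^t,a^t)$. The next state is drawn from a transition function given $(s^t,a^t)$. Each agent then privately receives an observation $\omega_k^{t+1}$, drawn from its observation function given $(s^{t+1},a^t)$. Rewards are seen only to the extent that observations reveal them. Both agents know the game, including the initial distribution and the observation functions.

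A **history** of length $t$ for agent $k$ is $h_k^t=(a_k^0,\omega_k^1,\ldots,a_k^{t-1},\omega_k^t)$. A **strategy** $\pi_k$ maps such histories to distributions over $A_k$. It is *computable* if an algorithm approximates its action probabilities to any precision. A *finite automaton* is a strategy with finitely many memory states, deterministic memory updates, and rational action probabilities.

A **model space** $M_k$ is a countable collection of strategies of $k$. A **prior** $b_k$ of agent $k$ is a distribution on $M_{-k}$. A *policy tree of depth* $N$ assigns an action to each history of length less than $N$.

**Definition 1 (Rich Spaces and Natural Priors).** *A model space is rich if, for each policy tree $\tau$ of finite depth, it contains a model $m(\tau)$ that agrees with $\tau$ wherever $\tau$ is defined. A prior is natural if it gives positive weight to every model in the space.*

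Any space containing the finite automata is rich. In particular, the space of computable strategies used in [3] is rich.

### 2.1 Bayesian Belief Update

Let $h$ be a history of $k$. Write $L(\pi,h)$ for the probability of the observations in $h$ when $k$ takes the actions in $h$ and the other agent uses $\pi$. For a prior $b$, put $L(b,h)=\sum_m b(m)L(m,h)$. The posterior weight of $m$ is $b(m)L(m,h)/L(b,h)$. Call $h$ *feasible* if $L(\pi,h)>0$ for some $\pi$.

Let $r_\pi(h)$ be the product of the probabilities that a strategy $\pi$ gives to its own actions along $h$. The true distribution $\mu_k$ of agent $k$'s path, and the distribution $\nu_k$ that it predicts, are

$$\mu_k(h)=r_{\pi_k}(h)\,L(\pi_{-k},h),\qquad \nu_k(h)=r_{\pi_k}(h)\,L(b_k,h). \tag{1}$$

Suppose $M_{-k}$ is rich, and let $\pi$ be any strategy of $-k$. Draw a tree $\tau$ of depth $N$ by sampling its action at each history independently according to $\pi$. Let $\kappa_N(\pi)$ be the distribution of $m(\tau)$. It has finite support and depends continuously on finitely many coordinates of $\pi$.

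**Lemma 1 (Kuhn [11]).** *$L(\kappa_N(\pi),h)=L(\pi,h)$ for every history $h$ of length at most $N$.*

*Proof.* Summing over the physical states gives $L(\pi,h)=\sum_{h'}C(h,h')\,r_\pi(h')$. Here $h'$ ranges over the other agent's histories of the same length, and $C$ depends only on the game. The number $r_{m(\tau)}(h')$ indicates whether $\tau$ selects the recorded action at every proper prefix of $h'$. These selections are independent, so its expectation is $r_\pi(h')$. □

Consequently, a natural prior on a rich space has $L(b,h)>0$ exactly when $h$ is feasible.

### 2.2 Policy Computation

Let $U(m,h,a,\pi)$ be the agent's expected discounted reward from $h$ onward, given $h$ and the model $m$, if it takes action $a$ and then follows $\pi$. Set it to zero if $L(m,h)=0$. Then $|U|\le\bar R:=\max_{k,s,a}|R_k(s,a)|/(1-\gamma)$. When $L(b,h)>0$, define

$$Q^b(h,a)=\frac{\sup_\pi\sum_m b(m)L(m,h)\,U(m,h,a,\pi)}{L(b,h)},\qquad V^b(h)=\max_a Q^b(h,a). \tag{2}$$

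These values satisfy the Bellman equation of the I-POMDP. A strategy is a **best response** to $b$ if, whenever $L(b,h)>0$, it uses only actions that maximize $Q^b(h,\cdot)$. Because of discounting, it then attains $V^b(h)$ at each such history. We write $OPT(b)$ for the set of best responses.

The numerator and denominator in (2) are Lipschitz in $b$ for the $\ell^1$ norm. Hence $Q^b(h,a)$ is continuous in $b$ wherever it is defined.

### 2.3 Background: Supermartingales, Fixed Points, and Diophantine Sets

We use three classical results.

**Theorem 1 (Ville's Inequality).** *If $(X_n)$ is a nonnegative supermartingale, then $\Pr(\sup_nX_n\ge x)\le E[X_0]/x$ for every $x>0$.*

**Theorem 2 (Fan [4], Glicksberg [7]).** *Let $X$ be a nonempty compact convex subset of a locally convex Hausdorff space. A correspondence from $X$ to itself with closed graph and nonempty convex values has a fixed point.*

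**Theorem 3 (Davis, Putnam, Robinson, and Matiyasevich; see [14]).** *For every computably enumerable $E\subseteq\mathbb N$ there is a polynomial $p$ with integer coefficients such that a natural number $e$ lies in $E$ if and only if $p(e,x)=0$ for some integer vector $x$.*

## 3. Subjective Equilibrium with Natural Priors

### 3.1 Forecasts and Truth Compatibility

Suppose agent $k$ has seen $h_k^t$ and chosen $a_k^t$. Let $D_k^t(\ell)$ be the total variation distance between the conditional distributions of $h_k^{t+\ell}$ under $\mu_k$ and under $\nu_k$. For $\ell=\infty$, use the entire path. If $\nu_k(h_k^t)=0$, set $D_k^t(\ell)=1$.

**Definition 2 (Lapses and Subjective Equilibrium).** *Period $t$ is an $(\epsilon,\ell)$-lapse if $D_i^t(\ell)>\epsilon$ or $D_j^t(\ell)>\epsilon$. The number of such periods $t<T$ is $\Lambda_{\epsilon,\ell}(T)$. Play is in subjective $(\epsilon,\ell)$-equilibrium in period $t$ if both agents best respond to their beliefs and $t$ is not a lapse.*

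As in [10], an agent is asked to predict its own future from its own past. The definition in [3] instead compares its forecast with the true distribution of both agents' futures given both agents' pasts. Read literally, that is too demanding even for correct priors.

**Example:** The state is a uniformly random bit that never changes. Agent $j$ sees it, agent $i$ sees nothing, and each has one action. After the first period, the pooled history determines the joint future. Agent $i$ gives that future probability $1/2$ forever.

**Condition 1 (ACC).** *$\mu_k\ll\nu_k$ for $k=i,j$.*

With Definition 2, the convergence theorem of [3] states that under ACC there are almost surely finitely many $(\epsilon,\infty)$-lapses. It follows from the merging theorem of Blackwell and Dubins [2].

To proceed without ACC, we bound lapses by the likelihood ratio $Z_k^t=\mu_k(h_k^t)/\nu_k(h_k^t)$, which is infinite if the denominator vanishes. Bounds of this type are standard [6, 12, 22]. We prove the form that we need.

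**Proposition 1 (Counting Inaccurate Forecasts).** *Take any strategies and priors, any $\epsilon>0$, any finite $\ell\ge1$, and any $\alpha\in(0,1)$. With $\mu_k$-probability at least $1-\alpha$, for all $T\geq 1$,*

$$\#\{t<T: D_k^t(\ell)>\epsilon\}\le\frac{\ell}{\epsilon^2}\Big(\max_{u<T+\ell}\ln Z_k^u+2\ln\frac{\ell}{\alpha}\Big).$$

*Proof.* Drop the subscript $k$. If probability vectors $p,q$ are at total variation distance $D$, the Cauchy–Schwarz inequality gives $D^2\le1-(\sum\sqrt{pq})^2$. Hence $\sum\sqrt{pq}\le e^{-D^2/2}$.

The measures $\mu$ and $\nu$ give the agent's action $a^t$ the same conditional probability. Thus $Z^{t+\ell}/Z^t$ is the ratio of their conditional probabilities of $h^{t+\ell}$ given $(h^t,a^t)$, and

$$E_\mu\big[(Z^{t+\ell})^{-1/2}\mid h^t,a^t\big]\le (Z^t)^{-1/2}\,e^{-D^t(\ell)^2/2}.$$

If $Z^t=\infty$, both sides are zero. Therefore, for each $r\in\{0,\ldots,\ell-1\}$,

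$$X_n=(Z^{r+n\ell})^{-1/2}\exp\Big(\tfrac12\sum_{v<n}D^{r+v\ell}(\ell)^2\Big)$$

is a nonnegative supermartingale with $E[X_0]\le1$. By Theorem 1, with probability at least $1-\alpha$, all $\ell$ of these processes stay below $\ell/\alpha$. On that event,

$$\sum_{v<n}D^{r+v\ell}(\ell)^2\le\ln Z^{r+n\ell}+2\ln(\ell/\alpha)$$

for all $r$ and $n$. For each $r$, take the least $n$ with $r+n\ell\ge T$, and add the resulting inequalities. Each period being counted contributes more than $\epsilon^2$ to the left side. □

Under $\nu_k$, the ratio $Z_k^t$ is a nonnegative supermartingale, so it is almost surely bounded. ACC transfers this boundedness to $\mu_k$, and Proposition 1 then gives finitely many lapses. We will allow the ratio to grow, but only very slowly.

### 3.2 Convergence Without ACC

The true strategy of the other agent need not be a model. By Lemma 1, however, a mixture of models imitates it perfectly up to any given time. We put a little prior weight on a sequence of ever longer imitations. This changes the best responses, and hence what must be imitated, so the priors and strategies have to be found together. The following is our main result.

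**Proposition 2 (Subjective Equilibrium from Natural Priors).** *Let $\mathcal G$ be a finite or countable family of games with common action and observation sets, and let $\lambda_G>0$ be weights summing to one. Let $\zeta_i,\zeta_j$ be natural priors on rich model spaces. Fix $\delta\in(0,1)$ and a nondecreasing unbounded function $f:\mathbb N\to[0,\infty)$.*

*There are natural priors $b_k\ge(1-\delta)\zeta_k$ on the same model spaces and, for each $G\in\mathcal G$, strategies $\pi_i^G,\pi_j^G$ such that in the game $G$:*

1. *$\pi_k^G\in OPT(b_k)$ for $k=i,j$.*
2. *For every $\epsilon>0$, finite $\ell\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$, for all $T\ge\ell$,*

$$\Lambda_{\epsilon,\ell}(T)\le\frac{2\ell}{\epsilon^2}\Big(f(T)+\ln\frac1{\delta\lambda_G}+2\ln\frac{2\ell}{\alpha}\Big). \tag{3}$$

*In particular, $b_k$ is within $\delta$ of $\zeta_k$ in total variation, and $\Lambda_{\epsilon,\ell}(T)=O(f(T))$ almost surely.*

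*Proof.* Choose positive integers $T_1<T_2<\cdots$ with $f(T_n)\ge(n+1)^2$. Put

$$N_n=2T_n,\qquad w_n=\frac1{n!}-\frac1{(n+1)!},\qquad\text{so that}\quad\sum_{v\ge n}w_v=\frac1{n!}.$$

Let $X$ be the set of families $\sigma=(\sigma_i^G,\sigma_j^G)_{G\in\mathcal G}$ of strategy profiles. It is a countable product of simplices, so it is convex, compact and metrizable in the product topology. For $\sigma\in X$ define

$$b_k^\sigma=(1-\delta)\zeta_k+\delta\sum_{G}\lambda_G\sum_{n\ge1}w_n\,\kappa_{N_n}(\sigma_{-k}^G). \tag{4}$$

This is a natural prior on $M_{-k}$. Each term is continuous in $\sigma$, and the series converges uniformly in $\ell^1$. So $\sigma\mapsto b_k^\sigma$ is continuous. By Section 2.2, in every game and at every feasible history, $Q^{b_k^\sigma}(h,a)$ is continuous in $\sigma$.

Let $\Phi(\sigma)$ consist of the families $\pi\in X$ such that $\pi_k^G$ is a best response to $b_k^\sigma$ in $G$, for all $G$ and $k$. This set is a product of nonempty faces of simplices, with no constraint at infeasible histories. It is therefore nonempty and convex.

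To see that the graph is closed, suppose $\sigma_n\to\sigma$ and $\pi_n\to\pi$, with $\pi_n\in\Phi(\sigma_n)$. An action used by $\pi$ at a feasible history is used there by $\pi_n$ for all large $n$. It is a maximizer for those $n$, and by continuity it is a maximizer in the limit.

Theorem 2 now gives $\pi\in\Phi(\pi)$. Set $b_k=b_k^\pi$. This proves the first claim.

Fix $G$. If $h$ has length at most $N_n$, apply Lemma 1 to the terms of (4) that belong to $G$ and have index at least $n$. We obtain

$$L(b_k,h)\ge\frac{\delta\lambda_G}{n!}\,L(\pi_{-k}^G,h). \tag{5}$$

By (1), almost surely $Z_k^u\le n!/(\delta\lambda_G)$ for all $u\le N_n$.

Given $T\ge\ell$, let $n$ be least with $T\le T_n$. Then $T+\ell\le N_n$. Also $\ln n!\le f(T)$: this is immediate for $n=1$, and otherwise $\ln n!\le n^2\le f(T_{n-1})\le f(T)$. Hence

$$\max_{u<T+\ell}\ln Z_k^u\le f(T)+\ln\frac1{\delta\lambda_G}.$$

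Apply Proposition 1 to each agent with $\alpha/2$ in place of $\alpha$, and add the bounds. This gives (3). Letting $\alpha\to0$ gives the almost sure statement. □

**Example:** In the multiagent tiger problem [8], start from any priors that give positive weight to every computable strategy. After changing one percent of their mass, we can select exact best responses with $O(\ln\ln T)$ lapses. The same two priors can be made to work in every game with rational data and the same actions and observations. They then do not depend on which of these games is played.

Since the new priors are natural, an agent loses none of its ability to learn an opponent who really does follow one of the models. It has a grain of truth against every such opponent.

The fixed point above need not be computable. If optimization errors that vanish over time are allowed, it can be replaced by a sequence of finite searches. We say that a prior has *computable weights* if an algorithm approximates the weight of any given model to any precision.

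**Proposition 3 (Computable Version).** *In Proposition 2, suppose there is one game, with rational data, and the models are the finite automata. Suppose also that $\zeta_i,\zeta_j$ have computable weights, $\delta$ is rational, and $f$ is computable and integer-valued. Then there are natural priors $b_k\ge(1-\delta)\zeta_k$ with computable weights, and computable strategies, for which (3) holds. At every feasible history $h$ of length $t$, agent $k$'s strategy comes within $\eta_t$ of $V^{b_k}(h)$, where $\eta_t\to0$.*

*Proof.* Choose $T_n$ and the automata $m(\tau)$ computably, and put $N_0=0$. The *loss* of $\sigma_k$ at $h$ under $b$ is $V^b(h)-\sum_a\sigma_k(a\mid h)Q^b(h,a)$.

At stage $n$ we define $\sigma$ on histories with $N_{n-1}\le|h|<N_n$. Form provisional priors from (4) by replacing $\kappa_{N_v}$ with $\kappa_{N_n}$ for all $v>n$. They depend only on the coordinates already fixed and on the finitely many now being chosen.

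The fixed point argument of Proposition 2, applied to the new coordinates, gives a choice with zero provisional loss at all feasible histories of this stage. By continuity, some rational choice has all these losses below $1/n$. Feasibility is decidable. For a rational choice, the losses can be approximated to any precision by truncating the horizon and the sum over automata in (2). Searching over rational choices and precisions therefore finds one whose losses are all below $1/n$.

This defines computable strategies $\sigma$. The priors $b_k^\sigma$ in (4) have computable weights. They satisfy (5), whose proof did not use optimality, so (3) holds.

The final and provisional priors at stage $n$ differ only in a component of mass $\delta/(n+1)!$. For $|h|\le N_n$, this component contributes $\delta L(\sigma_{-k},h)/(n+1)!$ to the likelihood under either prior. By (5), that is at most a fraction $1/(n+1)$ of the total. Thus (2) changes by at most $2\bar R/(n+1)$, and the final losses at stage $n$ are at most $(1+4\bar R)/n$.

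By the Bellman equation, a strategy's shortfall from $V^b(h)$ is the expected discounted sum of its losses from $h$ onward. For $|h|\ge N_{n-1}$, this is at most $(1+4\bar R)/(n(1-\gamma))$. □

## 4. Limitations

We now show that the unbounded function in Proposition 2 cannot be replaced by a constant, even a random one. The impossibility result in [3] concerns only the grain of truth, and only natural priors. In the games below, convergence itself fails for all priors on the model space.

One agent will announce a sequence of bits that no model tracks. The other sees an announcement only by betting against the bit that optimal play requires. It bets only when its belief is wrong, and it always foresees another attractive bet.

We need two lemmas. The first lets a finite hidden state carry a linear system in its mean.

**Lemma 2 (after Turakainen [21]).** *Let $B_u$ be finitely many real $n\times n$ matrices and $v$ a row vector. For every sufficiently small $c>0$, there is a controlled Markov chain $z^t$ on a finite subset of $\mathbb R^n$ such that, for every control sequence,*

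$$E[z^t]=c^t\,vB_{u^0}\cdots B_{u^{t-1}}.$$

*If $v$, $c$ and the matrices are rational, so are the data of the chain.*

*Proof.* Choose an integer $C\ge\max(1,\|v\|_1)$. The states are the $2n$ vectors $\pm C\mathbf e_1,\ldots,\pm C\mathbf e_n$. Every vector $w$ with $\|w\|_1\le C$ is the mean of a distribution on them: put mass $|w_p|/C$ on $\operatorname{sign}(w_p)C\mathbf e_p$, and split the remainder equally between $\pm C\mathbf e_1$. Take $c$ so small that each row of each $cB_u$ has $\ell^1$ norm at most one. Let $z^0$ have mean $v$, and let $z^{t+1}$ have conditional mean $c\,z^tB_{u^t}$. □

In our games, $z^t$ is part of the physical state and $c\le1/10$. No observation and no other part of the state depends on $z$. Lemma 2 therefore also gives the conditional mean of $z^t$ given all actions, observations and other state components so far.

We say that an action *pays* $p$ when $p$ is a linear function of $vB_{u^0}\cdots B_{u^{t-1}}$ and the reward is the same linear function of $z^t$. In computing the values (2), that reward may be replaced by $c^tp$.

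The second lemma supplies bits that defeat every computable guesser.

**Lemma 3.** *There are disjoint computably enumerable sets $E_0,E_1$ of positive integers with the following property. Let $y$ be a binary sequence with $y^t=d$ whenever $t\in E_d$. Let $g$ be a total computable map from binary strings to bits. Then, for infinitely many $T$, at least $3T/10$ of the periods $t<T$ satisfy both $t\in E_0\cup E_1$ and $g(y^0\cdots y^{t-1})\ne y^t$.*

*Proof.* Effectively list the partial computable maps from strings to bits as $g_1,g_2,\ldots$, with each appearing infinitely often. For each $n$, put $K=20^n$ and wait until $g_n$ has halted on all strings of length less than $20K$.

Suppose this happens. Fix a prefix of length $K$, and extend it by $19K$ uniformly random bits. The number of these bits that $g_n$ guesses wrongly is binomial with parameter $1/2$. By Hoeffding's inequality, it is below $19K/3$ with probability at most $e^{-19K/18}<2^{-K}$. Hence one extension forces at least $19K/3$ errors after each of the $2^K$ prefixes.

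Find such an extension by search. Enumerate each $t\in[K,20K)$ into $E_d$, where $d$ is the extension's bit at position $t$. These intervals are disjoint for different $n$. If $g_n=g$, the claim holds with $T=20K$. □

Applying the lemma to a map that looks only at the length of its argument gives a useful special case. For every computable bit sequence $g(e)$, there are arbitrarily large $e$ with $e\in E_{1-g(e)}$.

**Proposition 4 (Infinitely Many Lapses).**

*(a) Let $M_j$ be any countable set of strategies for an agent with two actions and a single observation. There is a game in which, for all priors with $b_i$ on $M_j$ and all best responses, almost surely $D_i^t(1)>1/4$ for infinitely many $t$.*

*(b) There is a game with rational data in which the same holds when $M_j$ is the set of all computable strategies.*

*In both cases $\mu_i$ and $\nu_i$ are mutually singular. Thus ACC fails, and almost surely $D_i^t(\infty)=1$ for every $t$.*

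*Proof.* Take any rational $\gamma\in(0,1)$. Both games have the following form.

- Agent $j$ announces a bit $y^t$ in each period. It observes either nothing or a sequence of independent fair coin tosses.
- Agent $i$ can wait, or bet on a bit $d\in\{0,1\}$, and may have further actions. Its observation repeats its own action. After a bet, the observation also reveals a bit $\beta$.
- A bet on $d$ pays $\mathbf 1\{\beta\ne d\}-\tfrac13-F_d$, where the fee $F_d\ge0$ is determined by $i$'s history. All other actions of $i$ pay zero.

We will arrange two properties.

**(A)** If $j$ best responds, then almost surely $\beta=d$ whenever $F_d<1$.

**(B)** For every prior $b_i$ on $M_j$, we have $V^{b_i}(h)>0$ whenever $L(b_i,h)>0$.

*Step 1: these properties suffice.* If play reaches a history with $L(b_i,h)=0$, then $D_i^t(1)=1$ from then on. Consider a path on which this does not happen. Almost surely, every action of $i$ along it maximizes $Q^{b_i}$.

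Suppose $i$ bets on $d$ in period $t$, and let $q$ be its probability that $\beta\ne d$. No action pays more than $2/3$, so

$$0<V^{b_i}(h^t)\le c^t\Big(q-\tfrac13-F_d+\tfrac23\sum_{n\ge1}(\gamma c)^n\Big)\le c^t\Big(q-F_d-\tfrac7{27}\Big).$$

Hence $F_d<1$ and $q>1/4$. By (A), the true conditional probability that $\beta\ne d$ is zero. So $D_i^t(1)>1/4$ at every bet.

Suppose there were no bets from period $t$ onward. Each later action pays zero and determines the next observation. The Bellman equation then gives $V^{b_i}(h^t)=\gamma^nV^{b_i}(h^{t+n})$ for all $n$. Thus $V^{b_i}(h^t)=0$, contrary to (B). So there are infinitely many bets.

Proposition 1 now implies that $Z_i^t$ is $\mu_i$-almost surely unbounded. It is $\nu_i$-almost surely bounded, so the two measures are mutually singular. They remain so after conditioning on any event to which both give positive probability.

*Step 2: guess sequences.* For a history $h$ of $i$, a model $m$ with $L(m,h)>0$, and $e\ge|h|$, let $q_e(m,h)$ be the probability under $m$, given $h$, that $y^e=1$. It does not depend on what $i$ does after $h$, because $j$ sees nothing of $i$.

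For each $h$ and each finite rational combination $\sum_m\rho_mq_e(m,h)$, fix rational numbers $\tilde q_e$ within $1/20$ of it. Call $g(e)=\mathbf 1\{\tilde q_e\ge1/2\}$ a *guess sequence*. There are countably many guess sequences.

If the models are computable, then for fixed $m$ and $h$ the number $q_e(m,h)$ is computable uniformly in $e$. It is a finite sum of products of action and coin probabilities, divided by the positive computable number $L(m,h)$. In that case we choose the $\tilde q_e$ so that every guess sequence is computable.

Any posterior on $M_j$ is within $1/20$ in $\ell^1$ of a finitely supported rational vector on its support. So for every prior $b_i$ and every $h$ with $L(b_i,h)>0$, some guess sequence satisfies

$$\Pr\nolimits_{b_i}\big(y^e=g(e)\mid h\big)\ge\tfrac25\qquad\text{for all }e\ge|h|. \tag{6}$$

*Step 3: the game for (a).* Apply Lemma 2 to the vector $(\cos t\theta,\sin t\theta,1)$, which evolves linearly in $t$. Agent $j$ observes nothing, and announcing $y$ pays $(2y-1)\cos t\theta$. Agent $i$ can only wait or bet. In period $t$, set

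$$\beta=y^t,\qquad F_d=1-(2d-1)\cos t\theta.$$

An announcement affects only $j$'s current reward. So $j$ announces $d$ whenever $(2d-1)\cos t\theta>0$, which is (A).

The guess sequences do not depend on $\theta$. For a guess sequence $g$ and an integer $n$, consider the set of $\theta$ such that

$$(1-2g(e))\cos e\theta>\tfrac{14}{15}\quad\text{for some }e\ge n.$$

This set is open. It is also dense, because on any interval $\cos e\theta$ takes both values $\pm1$ once $e$ is large. By Baire's theorem, some $\theta$ lies in all of these countably many sets. Fix it.

Given $b_i$ and $h$, take $g$ as in (6) and such an $e\ge|h|$. Agent $i$ can wait until $e$, bet on $1-g(e)$, and then wait forever. The bet's expected payment exceeds $\frac25-\frac13-\frac1{15}=0$. This proves (B).

*Step 4: the game for (b).* Let $p_0,p_1$ be polynomials given by Theorem 3 for the sets of Lemma 3, with a common number of variables.

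We use integer registers, all initially zero: a clock and, for each agent $k$, a date $e_k$ and a vector $x_k$. Each agent also has a stored bit $\beta_k$, initially zero. A *reset* of $k$ in period $t$ sets $e_k=t$, $x_k=0$ and $\beta_k=y^t$. A *step* of $k$ changes one coordinate of $x_k$ by $\pm1$. Payments use the values at the start of the period.

- An action of $j$ consists of an announcement, an optional step, and an optional claim. A claim pays $1-2p_{\beta_j}(e_j,x_j)^2$, and otherwise $j$ is paid zero. A fair coin is then tossed and shown to $j$. On heads, $j$ is reset, overriding its step.
- An action of $i$ is a wait, a step, a reset, or a bet. We set $\beta=\beta_i$ and $F_d=p_d(e_i,x_i)^2$.

There are finitely many register updates, and each is an integer affine map. The vector of monomials in the registers, up to a fixed degree, therefore evolves by integer matrices. For a large enough degree, all payments are linear in this vector once the action and stored bits are given. Lemma 2 thus realizes the description as a finite game with rational data. Its physical state consists of $z$, the two stored bits, and the latest coin toss.

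To prove (A), note that $j$ knows its own registers and stored bit, and its expected payments do not depend on $i$. Let $t\in E_d$, and compare two actions in period $t$ that differ only in the announcement. On tails, they leave $j$ in the same position.

On heads, consider any continuation after announcing $1-d$. Until the next reset, every claim pays at most $-1$, since $t\notin E_{1-d}$. After announcing $d$, agent $j$ can imitate that continuation's announcements and its behavior after the next reset. Meanwhile it steps to a root of $p_d(t,\cdot)$ and claims once, if it arrives before the reset. Payments after the reset have the same distribution in the two cases, and the claim is made with positive probability.

Announcing $d$ is therefore better by a positive amount that does not depend on the continuation. So every best response of $j$ satisfies

$$y^t=d\quad\text{whenever }t\in E_d. \tag{7}$$

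If $F_d<1$, then $F_d=0$, because it is a nonnegative integer. Hence $e_i\in E_d$. In particular $e_i>0$, so $i$ was reset in period $e_i$, and $\beta=y^{e_i}=d$. This proves (A).

To prove (B), take a computable $g$ as in (6). By Lemma 3, there is $e\ge|h|$ with $e\in E_d$ for $d=1-g(e)$. Agent $i$ can wait until $e$, reset, step to a root of $p_d(e,\cdot)$, bet on $d$, and then wait forever. It learns nothing before the bet, whose expected payment is at least $\frac25-\frac13>0$. □

Finally, exact optimization in Proposition 2 cannot in general be combined with the computable weights of Proposition 3.

**Proposition 5 (Computable Weights Do Not Suffice).** *There is a game with rational data with the following property. Suppose $j$ best responds, and $L(b_i,h)$ is a positive computable function of $h$. Then almost surely*

$$\limsup_{T\to\infty}\ \Lambda_{1/4,1}(T)/T\ge3/10.$$

*The hypothesis on $b_i$ holds for every natural prior on finite automata with computable weights.*

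*Proof.* Keep agent $j$ as in Step 4. Give $i$ one action and zero rewards, and let it observe every announcement. Its histories are then the binary strings, all of which are feasible. Property (7) still holds.

Agent $i$'s probability for the next bit is a ratio of two values of $L(b_i,\cdot)$, so it is computable. Approximate it within $1/10$, and let $g$ guess the bit that appears more likely. If $t\in E_d$ and $g$ guesses wrongly, then $i$ gives $d$ probability at most $3/5$, while its true probability is one. Hence $D_i^t(1)\ge2/5$, and Lemma 3 gives the bound.

For a natural prior on automata, $L(b_i,h)$ is positive by Lemma 1. If the weights are computable, we approximate it by summing over finitely many automata whose total weight is close to one. □

## 5. Discussion

For finite discounted two-agent games with rich countable model spaces, we have identified how many lapses exact Bayesian optimizers must tolerate in the worst case. Any unbounded allowance is enough, with natural priors arbitrarily close to given ones. A finite allowance is not always enough, whatever the priors. Thus ACC can be impossible to satisfy in a game where subjective equilibrium is nevertheless attainable in almost all periods.

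Three qualifications remain. First, Proposition 2 selects the priors and the randomization among optimal actions together. Some selection is necessary. In myopic matching pennies with observed actions and deterministic best responses, the loser of each period gave probability at most $1/2$ to an action that was certain to occur. Second, the equilibrium is subjective, and we make no claim about beliefs concerning untried actions or about Nash equilibrium. Third, Proposition 4 assumes that the game is known. It does not cover priors that are also uncertain about the initial distribution or the other's observation function, as [3] allows.

We leave open the characterization of the games in which natural priors on computable models can achieve finitely many lapses.
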